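# CONVERGENCE EXPONENTS OF METHODS COMBINING BROADCAST AND INCREMENTAL DISTRIBUTED OPTIMIZATION: A SHARP FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the method of Iiduka and Hishinuma for minimizing a sum of smooth, strongly convex functions over the common fixed points of firmly nonexpansive mappings. The method depends on a *layout*, that is, a division of the users into ordered subnetworks. We ask how much the layout can change the speed of convergence on one given problem. The step sizes satisfy $\lambda_n\to0$ and $1/\lambda_{n+1}-1/\lambda_n\to0$, and speed is measured by the exponent, capped at one, with which the distance to the solution decays in $\lambda_n$. We prove that each problem has an index $\gamma\in[0,1]$ such that every sequence of layouts has its exponent in $[\gamma/2,\gamma]$. No error bound or constraint qualification is assumed. Conversely, for $\gamma>0$, every assignment of numbers in $[\gamma/2,\gamma]$ to the fixed layouts is realized by a single finite-dimensional best approximation problem. We also give problems in $\mathbb R^4$ on which random reshuffling is quadratically slower, or quadratically faster, in root mean square than every fixed processing order.

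**Key words.** broadcast optimization algorithm, convergence rate, firmly nonexpansive mapping, incremental method, random reshuffling, string averaging

**AMS subject classifications.** 47H09, 65K05, 90C25

## 1. Introduction.

We consider a network formed by an operator, numbered $0$, and users $1,\dots,I$. Participant $i$ holds a smooth, strongly convex function $f_i$ and a firmly nonexpansive mapping $T_i$ on a real Hilbert space $H$. Together they solve the following problem:

$$\text{Minimize } f(x):=\sum_{i=0}^I f_i(x)\ \text{ subject to }\ x\in X:=\bigcap_{i=0}^I \mathrm{Fix}(T_i). \tag{1.1}$$

In round $n$, participant $i$ applies $T_i(\mathrm{Id}-\lambda_n\nabla f_i)$ once. There are two basic ways of organizing a round.

(I) In a *broadcast* algorithm, all participants start from the current point, and their results are averaged.

(II) In an *incremental* algorithm, the point is passed from one participant to the next.

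Iiduka and Hishinuma [11] combined the two. They divide the users into subnetworks, make an incremental pass through each, and average the results with that of the operator. We call the division, together with the processing orders, a *layout*. They proved strong convergence for each fixed layout, observed numerically that larger subnetworks accelerate the method, and proposed random processing orders as future work. This suggests two questions.

(i) On one given problem, how different can the speeds of the layouts be, and which rankings of the layouts can occur?

(ii) What can be gained or lost by changing the layout between rounds?

The method joins hybrid steepest descent [16] with string averaging [7]. Convergence theorems are known for string-averaging best approximation [8] and for hybrid steepest descent with varying operators [6], so our interest is in rates. The closest result we know is due to Barros, Guigues, Behling, and Santos [2]. For convex sets in Euclidean space that satisfy a Hölder error bound with exponent $\eta$, they bound the error of Halpern's iteration by $O(\lambda_n^{\eta/(4-2\eta)})$. Their bound covers a wide class of operators, including cyclic and simultaneous projections. Being a common upper bound, it does not compare the actual speeds of two methods. Reich and Zalas [13] make such a comparison for the linear rates of alternating and simultaneous projections onto two subspaces. For unconstrained sums, worst-case bounds favor random reshuffling over an arbitrary fixed order [14].

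We answer (i) completely in terms of positive convergence exponents, capped at one. *A list of such exponents, one for each layout, occurs on some problem if and only if its largest entry is at most twice its smallest* (Corollary 4.1). In particular, any prescribed layout can be quadratically faster, or quadratically slower, than all the others. Under the step-size rule of [11], this difference does not show in the objective values, whose exponent is the same for all fixed layouts.

For (ii), the same factor of two limits every sequence of layouts (Theorem 3.1). Random reshuffling can attain that factor against all fixed orders at once, in either direction (Theorem 4.2).

Section 2 collects the preliminaries. Section 3 proves the general upper and lower bounds. Section 4 constructs the best approximation problems that attain them. Section 5 concludes the paper.

## 2. Mathematical preliminaries.

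### 2.1. Notation.

Put $\mathcal I:=\{1,\dots,I\}$ and $m:=I+1$. Elements of $H^m$ are indexed by $0,\dots,I$. We write $\Sigma w:=\sum_i w_i$ and $x\mathbf 1:=(x,\dots,x)$.

A *layout* $P$ is a partition of $\{0\}\cup\mathcal I$ into nonempty ordered *strings*, one of which is $(0)$. The finite set of layouts is $\mathcal L$. Let $\kappa_P\in[1/m,1/2]$ be the reciprocal of the number of strings. Define the matrix $M_P$ by $(M_P)_{ij}:=1$ if $j=i$ or $j$ comes before $i$ in the same string, and $(M_P)_{ij}:=0$ otherwise. For $w\in H^m$,

$$2\langle w,M_Pw\rangle=\|w\|^2+\sum_{\text{strings }s}\Big\|\sum_{i\in s}w_i\Big\|^2\ge\|w\|^2+\kappa_P\|\Sigma w\|^2. \tag{2.1}$$

The letters $c,C$ denote positive constants whose values may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$ for large $n$, or for small values of the parameter concerned.

### 2.2. Definitions and propositions.

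A mapping $T$ is *firmly nonexpansive* if $\langle Tx-Ty,(x-Tx)-(y-Ty)\rangle\ge0$ for all $x,y$. Projections onto nonempty closed convex sets have this property. For such a mapping, both $T$ and $\mathrm{Id}-T$ are nonexpansive. Moreover, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$ (demiclosedness). See [3, Chapter 4].

Throughout the paper, the step sizes $\lambda_n\in(0,1)$ satisfy

$$\text{(S1)}\quad\lambda_n\to0,\qquad\qquad\text{(S2)}\quad\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\to0.$$

Where stated, we also use the stronger condition imposed in [11]:

$$\text{(S3)}\quad\frac1{\lambda_{n+1}}\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|\to0.$$

The sequence $(n+2)^{-a}$ satisfies (S1) and (S2) for $0<a<1$, and (S3) for $0<a<1/2$. The *exponent* of a bounded sequence $e_n\ge0$ is

$$\operatorname{rate}(e_n):=\sup\{\theta\in[0,1]\colon e_n=O(\lambda_n^\theta)\}.$$

Thus we do not distinguish among errors below the size of one gradient step.

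**Proposition 2.1.** *We have $\sum_n\lambda_n=\infty$ and $\lambda_n/\lambda_{n+1}=1+o(\lambda_n)$. Moreover, the following hold.*

(i) *Fix $K>0$ and put $N=N(n):=n-\lceil K/\lambda_n\rceil$. Then $N\to\infty$, $\max_{N\le k\le n}|\lambda_k/\lambda_n-1|\to0$, and $\sum_{k=N}^{n-1}\lambda_k\to K$.*

(ii) *Let the weights $\tau_n>0$ satisfy $\tau_n/\tau_{n+1}=1+o(\lambda_n)$. Let $a_n,b_n\ge0$ satisfy $a_{n+1}\le(1-c\lambda_n)a_n+\lambda_nb_n$ for large $n$. If $b_n=O(\tau_n)$, then $a_n=O(\tau_n)$. The same holds with $o$ in place of $O$.*

*Proof.* Condition (S2) gives the estimate for the ratio and $1/\lambda_n=o(n)$. Hence $\sum_n\lambda_n=\infty$ and $N/n\to1$. Summing (S2) gives $|1/\lambda_k-1/\lambda_n|=o(1/\lambda_n)$ uniformly for $N\le k\le n$, which proves (i). Part (ii) follows by iterating

$$\frac{a_{n+1}}{\tau_{n+1}}\le\Big(1-\frac{c\lambda_n}2\Big)\frac{a_n}{\tau_n}+2\lambda_n\frac{b_n}{\tau_n},$$

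which holds for large $n$. □

### 2.3. Main problem.

**Problem 2.1.** *Solve (1.1) under the following assumptions:*

(A1) *each $T_i\colon H\to H$ is firmly nonexpansive, and $X\ne\emptyset$;*

(A2) *each $f_i\colon H\to\mathbb R$ is $\alpha$-strongly convex and has an $L$-Lipschitz gradient.*

Denote the unique solution by $x^\star$, and put

$$D(x):=f(x^\star)-f(x),\qquad r(x):=\Big(\sum_i\|x-T_ix\|^2\Big)^{1/2}.$$

Call $(p,u)\in H^m\times H^m$ *admissible* if $p_i=T_i(p_i+u_i)$ for all $i$. By (A1), any two admissible pairs satisfy

$$\langle p-p',u-u'\rangle\ge0. \tag{2.2}$$

We use a regularization path of Browder's type [5]. For $\mu\in(0,1]$, let $z(\mu)$ be the unique zero of the strongly monotone, Lipschitz mapping $\mu\nabla f+\sum_i(\mathrm{Id}-T_i)$. Put $z(0):=x^\star$ and

$$u(\mu):=\big(z(\mu)-T_iz(\mu)\big)_i,\qquad g(\mu):=D(z(\mu)).$$

The pair $(z(\mu)\mathbf 1-u(\mu),u(\mu))$ is admissible, and $\Sigma u(\mu)=-\mu\nabla f(z(\mu))$.

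**Proposition 2.2.** *The path is bounded, $g(\mu)\to0$ as $\mu\to0$, and for $\mu>0$,*

$$\frac{\|u(\mu)\|^2}{\mu}\le\langle\nabla f(z(\mu)),x^\star-z(\mu)\rangle\le g(\mu)-\frac\alpha2\|z(\mu)-x^\star\|^2. \tag{2.3}$$

*Proof.* The first inequality is (2.2) with $(p',u')=(x^\star\mathbf 1,0)$. The second follows from strong convexity. Since $g(\mu)\le\|\nabla f(x^\star)\|\|z(\mu)-x^\star\|$, the path is bounded and $u(\mu)\to0$. By demiclosedness, its weak cluster points as $\mu\to0$ lie in $X$. Weak lower semicontinuity of $f$ then gives $\limsup g(\mu)\le0$, while $g\ge0$ by (2.3). □

The *index* of Problem 2.1 is

$$\gamma:=\sup\{\theta\in[0,1]\colon g(\mu)=O(\mu^\theta)\text{ as }\mu\to0\}.$$

Its definition involves neither layouts nor step sizes.

## 3. The algorithm and its convergence rate analysis.

**Algorithm 3.1.**

Step 0. Choose $x_0\in H$ and a sequence of layouts $(P_n)$.

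Step 1. Let $x=x_n$, $\lambda=\lambda_n$, and $P=P_n$. Along each string, compute

$$y_i:=T_i\big(y_i^--\lambda\nabla f_i(y_i^-)\big),$$

where $y_i^-:=x$ if $i$ is first in its string, and $y_i^-:=y_j$ if $j$ immediately precedes $i$.

Step 2. Let $\Phi_{P,\lambda}(x)$ be the average of the $y_i$ over the last members of the strings. Set $x_{n+1}:=\Phi_{P,\lambda}(x)$, increase $n$, and return to Step 1.

When $P_n$ is constant, this is the algorithm of [11].

**Theorem 3.1.** *Assume (A1), (A2), (S1), and (S2). For every $x_0$ and every sequence of layouts, $x_n\to x^\star$ strongly, and the following hold.*

(i) $\ \gamma/2\le\operatorname{rate}(\|x_n-x^\star\|)\le\operatorname{rate}(|f(x_n)-f(x^\star)|)\le\gamma$.

(ii) *If the layout is fixed and (S3) holds, then*

$$\operatorname{rate}(|f(x_n)-f(x^\star)|)=\gamma,\qquad r(x_n)+\lambda_n\asymp r(z(\lambda_n))+\lambda_n.$$

(iii) *If every $T_i$ is the projection onto a closed affine subspace and $\gamma<1$, then $\operatorname{rate}(\|x_n-x^\star\|)=\gamma/2$.*

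### 3.1. Proof of Theorem 3.1.

Translate so that $x^\star=0$. For $\lambda\le\alpha/L^2$, each $\mathrm{Id}-\lambda\nabla f_i$, and hence $\Phi_{P,\lambda}$, is a $(1-\alpha\lambda/2)$-contraction. Also

$$\|y_i\|\le(1-\alpha\lambda/2)\|y_i^-\|+\lambda\|\nabla f_i(0)\|.$$

Thus every sufficiently large closed ball about $0$ is invariant under each step. Fix such a ball $B$ containing the iterates and the path. Below, $\lambda$ is sufficiently small and $n$ is sufficiently large. Constants do not depend on $\lambda$, $\mu$, $n$, or the points chosen in $B$.

Consider one round from $x\in B$. Write $x^+:=\Phi_{P,\lambda}(x)$, $M:=M_P$, $\kappa:=\kappa_P$, and

$$q_i:=\nabla f_i(y_i^-),\qquad v_i:=y_i^--\lambda q_i-y_i.$$

Then $(y,v)$ is admissible, $\|q\|\le C$, and

$$y=x\mathbf 1-M(v+\lambda q),\qquad x^+=x-\kappa\Sigma(v+\lambda q),\qquad\|\Sigma q-\nabla f(x)\|\le C(\|v\|+\lambda). \tag{3.1}$$

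We write $v^k,q^k$ for these tuples in round $k$. The first lemma compares a round with an arbitrary admissible pair.

**Lemma 3.1.** *Let $z\in B$ and let $(p,u)$ be admissible. Put*

$$\delta:=z\mathbf 1-Mu-p,\quad z^+:=z-\kappa(\Sigma u+\lambda\nabla f(z)),\quad d:=x-z,\quad d^+:=x^+-z^+.$$

*Then $\|d^+-d\|\le C(\|v-u\|+\lambda)$, and*

$$\|d^+\|^2+c\|v-u\|^2\le\|d\|^2-2\kappa\lambda\langle\nabla f(x)-\nabla f(z),d\rangle+C(\|\delta\|^2+\lambda\|u\|\|d\|+\lambda^2), \tag{3.2}$$

$$\|d^+\|^2+c\|v-u\|^2\le(1-\alpha\lambda)\|d\|^2+C(\|\delta\|^2+\lambda\|u\|^2+\lambda^2). \tag{3.3}$$

*Proof.* Put $w:=v-u$ and $b:=\Sigma q-\nabla f(z)$. Then $\|b\|\le C$ and $d^+=d-\kappa\Sigma w-\kappa\lambda b$, which gives the first assertion.

Since $y-p=d\mathbf 1-Mw+\delta-\lambda Mq$, inequality (2.2) yields

$$\langle\Sigma w,d\rangle\ge\langle w,Mw\rangle-C\|w\|(\|\delta\|+\lambda).$$

By (2.1), $\|d-\kappa\Sigma w\|^2\le\|d\|^2-\kappa\|w\|^2+C\|w\|(\|\delta\|+\lambda)$. Therefore

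$$\|d^+\|^2\le\|d\|^2-\kappa\|w\|^2-2\kappa\lambda\langle b,d\rangle+C\|w\|(\|\delta\|+\lambda)+C\lambda^2.$$

By (3.1), $b$ differs from $\nabla f(x)-\nabla f(z)$ by at most $C(\|w\|+\|u\|+\lambda)$. Since $\|d\|\le C$, Young's inequality gives (3.2).

Finally, $\nabla f$ is $m\alpha$-strongly monotone, $\kappa m\ge1$, and $C\lambda\|u\|\|d\|\le\alpha\lambda\|d\|^2+C'\lambda\|u\|^2$. This gives (3.3). □

Put $\ell_\mu(x):=\langle\nabla f(z(\mu)),x-z(\mu)\rangle$.

**Lemma 3.2.** *Let $\mu\in[0,1]$, $z=z(\mu)$, and $u=u(\mu)$. Then*

$$\|x^+-z\|^2+2\kappa(\lambda-\mu)\ell_\mu(x^+)+c\|v\|^2\le(1-\alpha\lambda)\|x-z\|^2+C(\|u\|^2+\lambda^2), \tag{3.4}$$

$$\|x^+\|^2+c\|v\|^2\le(1-\alpha\lambda)\|x\|^2+2\kappa\lambda D(x)+C\lambda^2. \tag{3.5}$$

*If $\mu\le\lambda$, then*

$$\|x^+-z\|^2+2\kappa(\lambda-\mu)\big(g(\mu)-D(x)\big)+\kappa\|u\|^2\le\|x-z\|^2+C(\|v\|^2+\lambda^2). \tag{3.6}$$

*If $\mu\ge\lambda$ and $\zeta:=(\lambda/\mu)z$, then*

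$$\|x^+-\zeta\|^2+c\|v\|^2\le(1-\alpha\lambda/2)\|x-\zeta\|^2+C\lambda(g(\mu)+\lambda). \tag{3.7}$$

*Proof.* Apply (3.3) with $p=z\mathbf 1-u$. Then $\delta=u-Mu$ and $z^+=z-\kappa(\lambda-\mu)\nabla f(z)$. Expanding $\|x^+-z^+\|^2$ and using $\|v\|^2\le2\|v-u\|^2+2\|u\|^2$ proves (3.4).

Next apply (3.2) with $z=0$ and $p=u=0$. Since $\|x^+-x\|\le C(\|v\|+\lambda)$, we obtain

$$\|x^+\|^2+c\|v\|^2\le\|x\|^2-2\kappa\lambda\langle\nabla f(x),x\rangle+C\lambda^2.$$

Strong convexity gives $-\langle\nabla f(x),x\rangle\le D(x)-m\alpha\|x\|^2/2$, and (3.5) follows.

For (3.6), put $d=x-z$. By (2.2), $\langle v-u,d\mathbf 1+u+(y-x\mathbf 1)\rangle\ge0$. Together with (3.1) and Young's inequality, this gives

$$\langle\Sigma v+\mu\nabla f(z),d\rangle\ge\tfrac12\|u\|^2-C(\|v\|^2+\lambda^2).$$

Monotonicity of $\nabla f$ and convexity of $f$ give

$$\langle\lambda\nabla f(x)-\mu\nabla f(z),d\rangle\ge(\lambda-\mu)\langle\nabla f(x),d\rangle\ge(\lambda-\mu)(g(\mu)-D(x)).$$

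Insert the sum of these two inequalities into the following consequence of (3.1):

$$\|x^+-z\|^2\le\|d\|^2-2\kappa\langle\Sigma v+\lambda\nabla f(x),d\rangle+C(\|v\|^2+\lambda^2).$$

This proves (3.6).

For (3.7), put $\tau=\lambda/\mu$. Add $\tau$ times (3.4) at $\mu$ to $1-\tau$ times (3.4) at $0$. We have $\tau\|u\|^2\le\lambda g(\mu)$ and

$$\tau\|\cdot-z\|^2+(1-\tau)\|\cdot\|^2=\|\cdot-\zeta\|^2+\tau(1-\tau)\|z\|^2.$$

Consequently,

$$\|x^+-\zeta\|^2+c\|v\|^2\le(1-\alpha\lambda)\|x-\zeta\|^2+2\kappa\lambda(1-\tau)(\ell_\mu-\ell_0)(x^+)+C\lambda(g(\mu)+\lambda).$$

By (2.3), $\|\zeta\|^2\le\|z\|^2\le Cg(\mu)$ and $-\langle\nabla f(z),z\rangle\le g(\mu)$. Hence

$$(\ell_\mu-\ell_0)(x^+)=\langle\nabla f(z)-\nabla f(0),x^+\rangle-\langle\nabla f(z),z\rangle\le\frac\alpha2\|x^+-\zeta\|^2+Cg(\mu).$$

Since $2\kappa\le1$, rearranging and dividing by $1-\alpha\lambda/2$ proves (3.7). □

The next two lemmas give the upper bound and its converse.

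**Lemma 3.3.** *We have $x_n\to0$. If $g(\mu)=O(\mu^\beta)$ with $\beta\in[0,1]$, then $\|x_n\|^2=O(\lambda_n^\beta)$, and $\sum_{k=N}^{n-1}\|v^k\|^2=O(\lambda_n^\beta)$ for each $K$ in Proposition 2.1(i).*

*Proof.* Put $\mu=2\lambda_n$, $\bar g_n=g(\mu)+\lambda_n$, and $\zeta_k=(\lambda_k/\mu)z(\mu)$ for $N\le k\le n$. Proposition 2.1 and (2.3) give

$$\|\zeta_k\|^2\le C\bar g_n,\qquad\|\zeta_{k+1}-\zeta_k\|^2\le C\lambda_k^2\bar g_n.$$

By (3.7) and Young's inequality, $a_k:=\|x_k-\zeta_k\|^2$ satisfies

$$a_{k+1}+c\|v^k\|^2\le(1-\alpha\lambda_k/4)a_k+C\lambda_k\bar g_n\qquad(N\le k<n). \tag{3.8}$$

Iterating gives $\|x_n\|^2\le4e^{-\alpha K/8}\|x_N\|^2+C\bar g_n$. Choose $K$ so that the coefficient of $\|x_N\|^2$ is at most $1/4$. Since $\bar g_n\to0$, taking upper limits gives $x_n\to0$.

If $g(\mu)=O(\mu^\beta)$, then

$$\frac{\|x_n\|^2}{\lambda_n^\beta}\le\frac12\frac{\|x_N\|^2}{\lambda_N^\beta}+C,$$

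so these ratios are bounded, by induction. Summing (3.8), now for arbitrary $K$, proves the last assertion. □

**Lemma 3.4.** *If $|D(x_n)|=O(\lambda_n^\theta)$ with $\theta\in(0,1]$, then $g(\mu)=O(\mu^\theta)$.*

*Proof.* Inequality (3.5) and Proposition 2.1(ii) give $\|x_n\|^2=O(\lambda_n^\theta)$. Take $K=8m/\alpha$. Summing (3.5) gives $\sum_{k=N}^{n-1}\|v^k\|^2=O(\lambda_n^\theta)$.

Let $\mu\le\lambda_n/4$, so that $\lambda_k-\mu\ge\lambda_n/2$ for $N\le k<n$. Summing (3.6) over these $k$ and using (2.3), we obtain

$$\frac Km\,g(\mu)\le\|x_N-z(\mu)\|^2+C\lambda_n^\theta\le\frac4\alpha g(\mu)+C\lambda_n^\theta.$$

Thus $g(\mu)\le C\lambda_n^\theta$. Every small $\mu>0$ lies in $[\lambda_n/8,\lambda_n/4]$ for some large $n$, which completes the proof. □

**Lemma 3.5.** *Let $x^P(\lambda)\in B$ be the fixed point of $\Phi_{P,\lambda}$. Then*

$$cg(\lambda/2)-C\lambda\le D(x^P(\lambda))\le C(g(2\lambda)+\lambda), \tag{3.9}$$

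*and $r(x^P(\lambda))+\lambda\asymp r(z(\lambda))+\lambda$.*

*Proof.* Use Lemma 3.2 with $x^+=x=x^P(\lambda)$. By (3.5), $c\|v\|^2\le2\kappa\lambda D(x)+C\lambda^2$. Inserting this into (3.6) with $\mu=\lambda/2$ gives the lower bound. For the upper bound, use (3.4) with $\mu=2\lambda$, inequality (2.3), and $-\ell_\mu(x)\ge D(x)-g(\mu)$.

With $\mu=\lambda$, inequalities (3.4) and (3.6) give $\|v\|+\lambda\asymp r(z(\lambda))+\lambda$. Nonexpansivity of $\mathrm{Id}-T_i$ gives

$$\|v_i-(x-T_ix)\|\le\sum_{j\text{ before }i\text{ in its string}}\|v_j\|+C\lambda.$$

Induction along the strings shows that $\|v\|+\lambda\asymp r(x)+\lambda$. □

We can now prove Theorem 3.1.

*Proof.* (i) Strong convergence and the first inequality follow from Lemma 3.3. The second inequality holds because $f$ is Lipschitz on $B$. The third follows from Lemma 3.4.

(ii) On $B$, the mapping $\Phi_{P,\lambda}$ is uniformly Lipschitz in $\lambda$. Its contraction property and (S3) therefore give

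$$\|x^P(\lambda_{n+1})-x^P(\lambda_n)\|\le C|\lambda_{n+1}-\lambda_n|/\lambda_n=o(\lambda_n^2).$$

Thus $a_n:=\|x_n-x^P(\lambda_n)\|$ satisfies $a_{n+1}\le(1-\alpha\lambda_n/2)a_n+o(\lambda_n^2)$. Proposition 2.1(ii) gives $a_n=o(\lambda_n)$. Since $D$ and $r$ are Lipschitz on $B$, the assertions follow from Lemma 3.5 and (i).

(iii) By (i), we may assume $\gamma>0$. Let $0\le\beta<\gamma$, and suppose that $\|x_n\|=O(\lambda_n^\theta)$ with $\theta\in(0,1]$. Fix $\mu\in(0,1]$, and write $z=z(\mu)$ and $g=g(\mu)$. The subspaces contain $0$, so $v_i^k\perp T_iz$. Hence

$$\langle\Sigma v^k,z\rangle=\langle v^k,u(\mu)\rangle\le\|v^k\|\sqrt{\mu g}.$$

Also $\langle\nabla f(0),z\rangle\le-g$, $\|z\|\le C\sqrt g$, and $\|\Sigma q^k-\nabla f(0)\|\le C(\|x_k\|+\lambda_k)$. By (3.1),

$$\langle x_k-x_{k+1},z\rangle\le\|v^k\|\sqrt{\mu g}-\lambda_kg/m+C\lambda_k^{1+\theta}\sqrt g.$$

Sum over $N\le k<n$ with $K=1$. The left-hand side sums to at least $-C\lambda_n^\theta\sqrt g$. Lemma 3.3 and the Cauchy–Schwarz inequality give $\sum_k\|v^k\|\le C\lambda_n^{(\beta-1)/2}$. It follows that

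$$g(\mu)\le C(\lambda_n^{2\theta}+\mu\lambda_n^{\beta-1}).$$

For small $\mu$, choose $n$ with $\lambda_n^{1+2\theta-\beta}\asymp\mu$. This shows that $\gamma\ge2\theta/(1+2\theta-\beta)$. Letting $\beta\uparrow\gamma$ gives $\gamma(1-\gamma)\ge2\theta(1-\gamma)$. Hence $\theta\le\gamma/2$, and (i) gives equality. □

*Remark 3.1.* Suppose that $\operatorname{dist}(x,X)\le Cr(x)^\eta$ on bounded sets, where $\eta\in(0,1]$. Then (2.3) gives $g(\mu)\le C\operatorname{dist}(z(\mu),X)\le C(\mu g(\mu))^{\eta/2}$. Lemma 3.3 yields $\|x_n-x^\star\|=O(\lambda_n^{\eta/(4-2\eta)})$. Thus the exponent found in [2] for Halpern's iteration also holds for Algorithm 3.1, in Hilbert space and with arbitrary layouts.

## 4. Application to best approximation problems.

In this section, $T_i$ is the projection onto a closed convex set $\Omega_i$, and

$$f_i(x)=\tfrac12\|x-a\|^2\qquad(i=0,\dots,I). \tag{4.1}$$

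Thus $\alpha=1$, and $\Phi_{P,\lambda}$ is a $(1-\lambda)$-contraction. A pair $(p,u)$ is admissible exactly when each $p_i$ lies in $\Omega_i$ and $u_i$ belongs to the normal cone of $\Omega_i$ at $p_i$.

### 4.1. Problems with prescribed exponents.

**Theorem 4.1.** *Let $I\ge1$ and $\gamma\in(0,1]$, and let $\rho\colon\mathcal L\to[\gamma/2,\gamma]$ be arbitrary. There is a finite-dimensional problem of the form (4.1), with index $\gamma$, that has the following property. For every fixed layout $P$, every $x_0$, and all step sizes satisfying (S1) and (S2),*

$$\operatorname{rate}(\|x_n-x^\star\|)=\rho(P).$$

*If $\gamma<1$, then $\|x_n-x^\star\|\asymp\lambda_n^{\rho(P)}$. If $\gamma=1$, the sets have a common interior point.*

Taking $\gamma=\max\rho$ and using Theorem 3.1(i), we obtain the answer to question (i).

**Corollary 4.1.** *Assume (S1) and (S2). A function $\rho\colon\mathcal L\to(0,1]$ gives the exponents of $\|x_n-x^\star\|$ for the fixed layouts on some instance of Problem 2.1 if and only if $\max\rho\le2\min\rho$.*

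For sets with no common point, the limit cycles of projection methods depend on the processing order; see [1]. We first construct cycles that separate all layouts. Shrinking them toward the solution gives one curve for each layout, and we bend these curves independently. The sets are then recovered from prescribed points and normals, in the spirit of convex interpolation [15].

**Lemma 4.1.** *There are a Euclidean space $E$, tuples $\nu^P\in E^m$ with $\Sigma\nu^P=0$, vectors $\bar w^P\in E$, and numbers $\beta_{PQ}$ such that the tuples $w^P:=\bar w^P\mathbf 1-M_P\nu^P$ satisfy*

$$\langle\nu_i^P,w_i^Q\rangle=-\beta_{PQ}\qquad(0\le i\le I,\ P,Q\in\mathcal L),$$

*where $\beta_{PP}>0$, and $\beta_{PQ}>\beta_{PP}$ for $Q\ne P$.*

*Proof.* Identify a tuple $\nu\in(\mathbb R^I)^m$ having zero sum with the $I\times I$ matrix $U$ whose rows are $\nu_1,\dots,\nu_I$. In the Frobenius inner product,

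$$\langle\nu,M_P\nu'\rangle=\langle U,A_PU'\rangle,\qquad(A_P)_{ij}:=(M_P)_{ij}+1\quad(i,j\in\mathcal I).$$

By (2.1), $A_P$ has a positive definite symmetric part. The matrices $A_P$ are distinct and all their diagonal entries equal $2$, so no two are proportional.

Let $\mathcal B$ be the closed Frobenius ball of radius $1/2$ about the identity matrix. Its elements are invertible. By Brouwer's theorem, the map that sends $Y\in\mathcal B$ to the projection of $Y-A_P^{-1}Y$ onto $\mathcal B$ has a fixed point $Y_P$. Put $U_P:=A_P^{-1}Y_P\ne0$. Then $Y_P$ minimizes $\langle U_P,\cdot\rangle$ over $\mathcal B$. This minimizer is unique and equals $\mathrm{Id}-U_P/(2\|U_P\|)$.

If $Y_P=Y_Q$, then $U_P$ and $U_Q$ are proportional. Since $Y_P$ is invertible, so are $A_P$ and $A_Q$, and hence $P=Q$. Therefore, for $Q\ne P$,

$$\langle U_P,A_QU_Q\rangle=\langle U_P,Y_Q\rangle>\langle U_P,Y_P\rangle=\langle U_P,A_PU_P\rangle>0.$$

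Let $\nu^P$ be the tuple corresponding to $U_P$. Enlarge the space, add a small vector in a new orthogonal direction to each $\nu_i^P$ with $i\in\mathcal I$, and adjust $\nu_0^P$ to keep the sum zero. The vectors $\nu_i^P$ $(i\in\mathcal I,\ P\in\mathcal L)$ are now linearly independent. By continuity, the numbers $\beta_{PQ}:=\langle\nu^P,M_Q\nu^Q\rangle/m$ satisfy the required strict inequalities.

By linear independence, we can choose $\bar w^Q$ so that $\langle\nu_i^P,w_i^Q\rangle=-\beta_{PQ}$ for all $P$ and all $i\in\mathcal I$. The equation for $i=0$ follows because $\Sigma\nu^P=0$ gives $\langle\nu^P,w^Q\rangle=-m\beta_{PQ}$. □

On a small interval $[0,h_0]$, define

$$\phi(h):=h^{(1+\gamma)/(2\gamma)},\qquad\sigma(h):=\sqrt h\qquad\text{if }\gamma<1,$$

$$\phi(h):=h+\int_0^h\frac{dt}{\log(1/t)},\qquad\sigma(h):=\frac{\sqrt h}{\log(1/h)}\qquad\text{if }\gamma=1,$$

with value $0$ at $h=0$. Put $\psi_P(h):=\min\{h^{\rho(P)/\gamma},\sigma(h)\}$. For small $h_0$, the functions $\sigma$ and $\psi_P$ are increasing, their quotients by $h$ are nonincreasing, and $h\le\psi_P(h)\le\sigma(h)\le\sqrt h$. Moreover, $h=o(\sigma(h))$.

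Let $H:=\mathbb R^2\times E$, $e_1:=(1,0)$, and $a:=(e_1,0)$. For $\varepsilon\in(0,1]$, define

$$\xi_P(h):=\Big(1-\sqrt{1-2h-\varepsilon^2\psi_P(h)^2},\ \varepsilon\psi_P(h)\Big),\qquad\Lambda_P(h):=\beta_{PP}\phi(h)\phi'(h),$$

$$p_i^P(h):=\big(\xi_P(h),\phi(h)w_i^P\big),\qquad u_i^P(h):=\big(\Lambda_P(h)(e_1-\xi_P(h)),\phi(h)\nu_i^P\big).$$

Then $\|e_1-\xi_P(h)\|^2=1-2h$ and $\Lambda_P(h)\asymp h^{1/\gamma}$.

**Lemma 4.2.** *If $\varepsilon$ and $h_0$ are small enough, then*

$$\langle u_i^P(h),p_i^Q(k)-p_i^P(h)\rangle\le0$$

*for all $i,P,Q$, all $h\in(0,h_0]$, and all $k\in[0,h_0]$.*

*Proof.* Put $\bar h:=\max\{h,k\}$, $\Delta:=|k-h|/\bar h$, and

$$R:=\frac{\phi(k)-\phi(h)}{\phi'(h)}-(k-h).$$

We have $\langle e_1-\xi_P(h),\xi_Q(k)-\xi_P(h)\rangle=k-h+\frac12\|\xi_Q(k)-\xi_P(h)\|^2$. By Lemma 4.1, the assertion divided by $\Lambda_P(h)$ reads

$$\frac12\|\xi_Q(k)-\xi_P(h)\|^2\le R+\Big(\frac{\beta_{PQ}}{\beta_{PP}}-1\Big)\frac{\phi(k)}{\phi'(h)}. \tag{4.2}$$

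The constants below remain valid when $\varepsilon$ and $h_0$ are decreased.

We claim that $R\ge c\sigma(\bar h)^2\Delta^2$. If $\gamma=1$, this follows from Taylor's formula, because $\phi'\le2$ and $\phi''(h)=(\sigma(h)/h)^2$ is nonincreasing. If $\gamma<1$, write $\phi(h)=h^\tau$ with $\tau>1$, and put $t=k/h$. Then

$$\frac{\tau R}h=t^\tau-1-\tau(t-1)\ge(\tau-1)(t\log t-t+1)\ge(\tau-1)(\sqrt t-1)^2.$$

Since $(\sqrt k-\sqrt h)^2\ge\bar h\Delta^2/4$, the claim follows.

The map $(h,s)\mapsto(1-\sqrt{1-2h-s^2},s)$ is $2$-Lipschitz near the origin. The monotonicity properties of $\psi_P$ give

$$|\psi_P(k)-\psi_P(h)|\le\psi_P(\bar h)\Delta. \tag{4.3}$$

If $P=Q$, the left-hand side of (4.2) is therefore at most $2(\bar h^2+\varepsilon^2\sigma(\bar h)^2)\Delta^2$. The right-hand side is at least $c\sigma(\bar h)^2\Delta^2$.

If $P\ne Q$, the left-hand side is at most $2(\bar h^2+\varepsilon^2\sigma(\bar h)^2)$. The right-hand side is at least $c\sigma(\bar h)^2$: for $\Delta\ge1/2$ use the claim, and for $\Delta<1/2$ use $\phi(k)/\phi'(h)\ge c\bar h$ and $\beta_{PQ}>\beta_{PP}$.

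Since $h=o(\sigma(h))$, inequality (4.2) holds in both cases for small $\varepsilon$ and $h_0$. □

*Proof of Theorem 4.1.* Define

$$\Omega_i:=\{x\colon\langle u_i^P(h),x-p_i^P(h)\rangle\le0\ \text{ for all }P\in\mathcal L,\ h\in(0,h_0]\}.$$

By Lemma 4.2, every pair $(p^P(h),u^P(h))$ is admissible, and $0\in X$.

Let $x=(\xi,W)\in X$. Summing the defining inequalities over $i$ gives

$$\Lambda_P(h)\langle e_1-\xi_P(h),\xi-\xi_P(h)\rangle+\beta_{PP}\phi(h)^2\le0.$$

Dropping the last term, dividing by $\Lambda_P(h)$, and letting $h\to0$ shows that $\langle a,x\rangle\le0$. Thus $x^\star=0$.

If $\gamma=1$, the vectors $u_i^P(h)/\Lambda_P(h)$ are bounded, and their first coordinates are at least $1/2$ for small $h_0$. Every $x$ near $-a$ then satisfies $\langle u_i^P(h),x\rangle\le0\le\langle u_i^P(h),p_i^P(h)\rangle$. Hence $-a$ is an interior point of $X$.

Now fix $P$, and put $\hat x(h):=(\xi_P(h),\phi(h)\bar w^P)$ and $\lambda=\Lambda_P(h)$. Let $p_i^-:=p_i^P(h)+(0,\phi(h)\nu_i^P)$. By the definition of $w^P$, this point equals $\hat x(h)$ if $i$ is first in its string, and $p_j^P(h)$ if $j$ immediately precedes $i$. Moreover,

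$$p_i^-+\lambda(a-p_i^-)=p_i^P(h)+u_i^P(h)+O(\lambda\phi(h)).$$

Since $\Sigma\nu^P=0$, the average of $p_i^P(h)$ over the last members of the strings is $\hat x(h)$. Admissibility and nonexpansivity along the strings therefore give

$$\|\Phi_{P,\lambda}(\hat x(h))-\hat x(h)\|\le C\lambda\phi(h). \tag{4.4}$$

By contraction, $\|x^P(\lambda)-\hat x(h)\|\le C\phi(h)$, so $D(x^P(\lambda))=mh+O(\phi(h))$. This is $\asymp\lambda^\gamma$ if $\gamma<1$, and $O(\lambda)$ if $\gamma=1$. By (3.9), the index is $\gamma$.

For large $n$, define $h_n$ by $\Lambda_P(h_n)=\lambda_n$, and put $\tau_n:=\psi_P(h_n)$. Then $\|\hat x(h_n)\|\asymp\tau_n$. Because $\Lambda_P(h)/h$ is nondecreasing,

$$\frac{|h_{n+1}-h_n|}{\max\{h_n,h_{n+1}\}}\le\frac{|\lambda_{n+1}-\lambda_n|}{\max\{\lambda_n,\lambda_{n+1}\}}=o(\lambda_n).$$

By (4.3), $\tau_n/\tau_{n+1}=1+o(\lambda_n)$ and $\|\hat x(h_{n+1})-\hat x(h_n)\|=o(\lambda_n\tau_n)$. Thus (4.4) shows that $a_n:=\|x_n-\hat x(h_n)\|$ satisfies

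$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\big(C\phi(h_n)+o(\tau_n)\big).$$

If $\gamma=\rho(P)=1$, Proposition 2.1(ii) gives $\|x_n\|=O(\lambda_n)$, as required. In every other case $\phi(h_n)=o(\tau_n)$. Then $a_n=o(\tau_n)$, and hence $\|x_n\|\asymp\tau_n$.

Finally, $\tau_n\asymp\lambda_n^{\rho(P)}$, except that $\tau_n\asymp\lambda_n^{1/2}/\log(1/\lambda_n)$ when $\gamma=1$ and $\rho(P)=1/2$. The exponent is $\rho(P)$ in all cases. □

### 4.2. Random reshuffling.

Let $I\ge2$, and let all users form one string, so that $\kappa=1/2$. Write points of $\mathbb R^4$ as $(\xi,W_1,W_2)$ with $\xi=(t,s)$, and put $a:=(1,0,0,0)$. For $b>0$, define the nonnegative convex functions

$$G_1(t,s):=\max_{\vartheta\ge0}\,(2\vartheta^2t+\vartheta^3s-\vartheta^4),\qquad G_2(t,s):=\sqrt{2b}\,G_1(t,-s),$$

and the sets

$$\Omega_0:=\{W_2=0\},\qquad\Omega_1:=\{W_1\ge G_1(\xi),\ W_2\ge G_2(\xi)\},\qquad\Omega_2:=\{W_1=0\}.$$

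Put $\Omega_i:=\mathbb R^4$ for $i\ge3$. With $t_+:=\max\{t,0\}$, we have $G_1(t,|s|)\ge G_1(t,0)=t_+^2$. Thus $0\in X\subset\{t\le0\}$, and $x^\star=0$.

**Theorem 4.2.** *Consider this problem with a deterministic $x_0$, and assume (S1) and (S2). Draw the processing orders independently, with user 2 preceding user 1 with probability $\pi\in[0,1]$ in each round. Put $\beta:=1-\pi(1-\pi)$. Then*

$$(\mathbb E\|x_n-x^\star\|^2)^{1/2}=O(\lambda_n^{1/3})\ \text{ if }\beta=b,\qquad(\mathbb E\|x_n-x^\star\|^2)^{1/2}\asymp\lambda_n^{1/6}\ \text{ if }\beta\ne b.$$

Every fixed order has $\beta=1$, and uniform reshuffling has $\beta=3/4$. The errors are therefore as follows.

| Problem | Every fixed order | Uniform reshuffling |
|---|---|---|
| $b=1$ | $O(\lambda_n^{1/3})$ | $\asymp\lambda_n^{1/6}$ |
| $b=3/4$ | $\asymp\lambda_n^{1/6}$ | $O(\lambda_n^{1/3})$ |

*Proof.* We first identify the path that the iterates follow. The convex function

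$$V(t,s):=m\Big(\frac{s^2}2-t\Big)+\frac\beta2G_1(t,s)^2+\frac14G_2(t,s)^2$$

is coercive, since its last two terms sum to at least $ct_+^4$. Let $(t_1,s_1)$ be a minimizer. If $\beta=b$, then $V$ is even in $s$, and we take $s_1=0$.

If $\beta\ne b$, then $s_1\ne0$. Otherwise $t_1$ would minimize $-mt+(\beta+b)t_+^4/2$, so $t_1>0$. At $(t_1,0)$ the maximizer defining $G_1$ is unique and equals $\sqrt{t_1}$. Hence $G_1$ is differentiable there, with $\partial_sG_1=t_1^{3/2}$. This gives $\partial_sV(t_1,0)=(\beta-b)t_1^{7/2}\ne0$, a contradiction.

Put $\xi(\lambda):=(\lambda^{1/3}t_1,\lambda^{1/6}s_1)$ and $\Gamma_j:=G_j(\xi(\lambda))$. Since $G_j(k^2t,ks)=k^4G_j(t,s)$ for $k>0$, each $\Gamma_j$ is a constant multiple of $\lambda^{2/3}$. Rescaling the optimality condition for $V$ gives vectors $F_j\in\Gamma_j\,\partial G_j(\xi(\lambda))$ such that

$$m\lambda(-1,\lambda^{1/6}s_1)+\beta F_1+\tfrac12F_2=0. \tag{4.5}$$

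The two coordinates of $F_j$ are constant multiples of $\lambda$ and $\lambda^{7/6}$, respectively.

Let $\chi_n:=1$ if user 2 precedes user 1 in round $n$, and $\chi_n:=0$ otherwise. Put $\omega_0:=\pi$ and $\omega_{n+1}:=(\omega_n+\chi_n)/2\in[0,1]$. Evaluating $F_j$ and $\Gamma_j$ at $\lambda_n$, define

$$z_n:=\big(\xi(\lambda_n)-(1-\pi)(\omega_n-\pi)F_1,\ \omega_n\Gamma_1,\ \Gamma_2/2\big).$$

The term containing $F_1$ is a corrector of the kind used in stochastic approximation with Markov noise [4].

Omit the index $n$ for the moment, and put $\theta:=1-(1-\chi)\omega\ge0$. Define $u_i:=0$ for $i\ge3$, and

$$u_0:=(0,0,\Gamma_2/2),\quad u_1:=(\theta F_1+F_2/2,\,-\theta\Gamma_1,\,-\Gamma_2/2),\quad u_2:=(0,\,(1-\chi+\chi\omega)\Gamma_1,\,0).$$

Let $p_i$ be the point $z-(Mu)_i$ with its $\xi$-component replaced by $\xi(\lambda)$. For both values of $\chi$, we have $p_0\in\Omega_0$, $p_2\in\Omega_2$, and $p_1=(\xi(\lambda),\Gamma_1,\Gamma_2)$. Each $u_i$ is normal to $\Omega_i$ at $p_i$. Hence $(p,u)$ is admissible. In Lemma 3.1 we have $\|\delta\|=O(\lambda)$ and $\|u\|=O(\lambda^{2/3})$. The ball $B$, and hence all constants, can be chosen independently of the random orders.

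By (4.5),

$$\Sigma u+\lambda\nabla f(z)=\big((\theta-\beta)F_1,\ (\omega-\chi)\Gamma_1,\ 0\big)+O(\lambda^{4/3}).$$

Also $\theta-\beta=(\chi-\pi)\omega-(1-\pi)(\omega-\pi)$. Substituting into the definition of $z^+$ gives

$$z_n^+=z_{n+1}+\eta_n+e_n,\qquad\eta_n:=\tfrac12(\chi_n-\pi)(1-\pi-\omega_n)(F_1,0,0).$$

Here $e_n$ collects the $O(\lambda_n^{4/3})$ term and the effect of replacing $\lambda_n$ by $\lambda_{n+1}$. That replacement changes a power $\lambda_n^k$ by $o(\lambda_n^{k+1})$. Hence $\|e_n\|\le\varepsilon_n$ for deterministic numbers $\varepsilon_n=o(\lambda_n^{7/6})$. If $s_1=0$, we can take $\varepsilon_n=O(\lambda_n^{4/3})$.

Put $d_n:=x_n-z_n$, so that $d_{n+1}=d_n^++\eta_n+e_n$. Since $d_n$ and $\omega_n$ depend only on earlier rounds, $\mathbb E\langle d_n,\eta_n\rangle=0$. Moreover, $\|\eta_n\|\le C\lambda_n$, so Lemma 3.1 gives

$$|\langle d_n^+-d_n,\eta_n\rangle|\le C\lambda_n(\|v^n-u\|+\lambda_n).$$

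Up to $C\lambda_n^2$, this is absorbed by the term $c\|v^n-u\|^2$ in (3.3). Therefore

$$\mathbb E\|d_n^++\eta_n\|^2\le(1-\lambda_n)\mathbb E\|d_n\|^2+C\lambda_n^2.$$

By Young's inequality,

$$\mathbb E\|d_{n+1}\|^2\le(1-\lambda_n/2)\mathbb E\|d_n\|^2+C\lambda_n\big(\lambda_n+\varepsilon_n^2/\lambda_n^2\big).$$

Apply Proposition 2.1(ii). If $\beta=b$, then $\mathbb E\|d_n\|^2=O(\lambda_n^{2/3})$ and $\|z_n\|=O(\lambda_n^{1/3})$. If $\beta\ne b$, then $\mathbb E\|d_n\|^2=o(\lambda_n^{1/3})$, so $\lambda_n^{-1/6}x_n$ converges in mean square to $(0,s_1,0,0)\ne0$. This proves Theorem 4.2. □

## 5. Conclusion and future work.

We determined how far the layout can affect the convergence exponent of the combined broadcast and incremental method under (A1), (A2), (S1), and (S2). One index of the problem confines the exponents of all sequences of layouts to $[\gamma/2,\gamma]$. For fixed layouts there is no further restriction, even on finite-dimensional best approximation problems. In particular, neither merging subnetworks nor reshuffling the users is always beneficial.

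Our results concern exponents up to one for a fixed number of users. They do not track how the constants depend on that number, and they exclude steps of order $1/n$. The dimension in Theorem 4.1 grows with the number of layouts. It remains to determine which lists of exponents occur in a prescribed dimension.
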